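# Stabilizing Lipschitz Recurrent Units by Rotation: The Sharp Threshold $g/\pi$ and a Nuclear-Norm Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz recurrent unit $\dot h=Ah+\tanh(Wh+Ux+b)$ builds $A$ from a symmetric and a skew-symmetric part, but the stability condition it is designed to meet ignores the second. We ask how much stability the skew-symmetric part can supply. For a fast rotation in generic position, we determine the worst-case growth rate of gradients. The spectral norm of $W$ is replaced by an average over its rows, and the speed required does not grow with the width. For Gaussian weights of gain $g$, the critical damping tends to $g/\pi$, whereas the original condition asks for $2g$. Above this threshold the unit is stable for every input. Below it, some bias creates an unstable equilibrium. The standard matrix inequality for contraction cannot reach this threshold for any $A$. Conversely, we show that every linear term must supply a total damping governed by a nuclear norm of $W$. For Gaussian skew-symmetric $W$, a rotation attains this barrier within a factor of two.

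## 1 Introduction

A recurrent neural network (RNN) needs enough damping to keep its gradients from exploding, and any further damping costs memory. Erichson et al. (2021) address this tension with the Lipschitz recurrent unit
$$\dot h=Ah+\tanh(Wh+Ux(t)+b),\qquad h\in\mathbb R^N,\tag{1}$$
whose hidden-to-hidden matrices are
$$\begin{aligned}A&=(1-\beta_A)(M_A+M_A^T)+\beta_A(M_A-M_A^T)-\gamma_AI,\\ W&=(1-\beta_W)(M_W+M_W^T)+\beta_W(M_W-M_W^T)-\gamma_WI.\end{aligned}\tag{2}$$
The construction is meant to satisfy case (a) of their stability theorem, which requires
$$\tfrac12(A+A^T)\prec-\|W\|\,I.\tag{3}$$

The skew-symmetric part of $A$ does not appear in (3). On its own it only rotates the state, and it contributes nothing to the loss of phase-space volume. *How much damping can it replace?* The question is not one about eigenvalues. The input moves the neurons in and out of saturation, and it may do so in resonance with the rotation.

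Our contributions are the following.

- In Section 3 we compute the *worst-case growth rate of gradients* under a fast generic rotation, for every $W$, with a width-independent error bound (Theorem 1).
- In Section 4 we deduce the *sharp stability boundary* of (2) for Gaussian weights and fast rotation (Corollary 1).
- In Section 5 we prove a *lower bound on the damping of every linear term*. We also find the exact limit of the standard contraction certificate and show that rotation passes it (Theorem 2).

## 2 Related Work

**Stability certificates for RNNs.** Contraction conditions are known in weighted $\ell_1$ and $\ell_\infty$ norms (Davydov et al., 2021) and for symmetric weights (Centorrino et al., 2023). For diagonal $A$ and constant inputs, Retnaraj et al. (2026) derive global exponential stability from diagonal stability. For general $A$, the benchmark is the linear matrix inequality (LMI) of the multivariable circle criterion, which underlies the recent conditions of Gokhale et al. (2026). For (1), it asks for $P\succ0$ and a diagonal $Q\succ0$ with
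$$\begin{pmatrix}PA+A^TP&P+W^TQ\\ P+QW&-2Q\end{pmatrix}\prec0.\tag{4}$$
Skew-symmetric weights have been used to preserve stability (Chang et al., 2019; Kozachkov et al., 2021). Here they create it.

**Stabilization by rotation.** The closest earlier result is due to Crauel et al. (2007): a single matrix with negative trace becomes stable when a suitable skew-symmetric matrix is added. See also Damm and Fassbender (2019). The idea of averaging by a fast rotation comes from this line of work. Our rotation must stabilize $2^N$ matrices at once under arbitrary switching, and the trace no longer gives the answer.

**Equidistribution in high dimension.** Von Neumann's quantum ergodic theorem controls long-time averages of quadratic observables, for all initial states and most eigenbases (Goldstein et al., 2010). We need an analogue for nonlinear observables on a short time interval. Its proof uses the concentration-and-net method from Milman's proof of Dvoretzky's theorem (Milman and Schechtman, 1986).

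## 3 Stability Analysis of Rotating Units

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C,c>0$ are absolute constants that may change from line to line. A *gate* is a diagonal matrix with diagonal entries in $[0,1]$. The difference of two trajectories of (1) with a common input solves
$$\dot v=(A+D(t)W)v\tag{5}$$
for some measurable gate function $D(t)$. So does each column of $\partial h(t)/\partial h(0)$.

**Definition 1.** Let $\Phi_D(t)$ be the fundamental matrix of (5). The *worst-case exponent* is
$$\Lambda(A,W)=\lim_{t\to\infty}\frac1t\log\sup_{D(\cdot)}\|\Phi_D(t)\|.$$

The limit exists by submultiplicativity. The following elementary facts relate it to the unit.

**Lemma 1.**

(a) *If $\Lambda(A,W)<0$, then gradients and differences of trajectories decay exponentially, uniformly in $U$, $b$ and the input. Every constant input has a globally exponentially stable equilibrium.*

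(b) *If $U$ has rank $N$, then $\sup_{x(\cdot)}\|\partial h(t)/\partial h(0)\|=\sup_{D(\cdot)}\|\Phi_D(t)\|$.*

(c) *If $A$ is invertible and $D$ is a gate with positive diagonal, then for every constant input some bias gives an equilibrium with Jacobian $A+DW$.*

Our answer involves the arc-cosine kernel of Cho and Saul (2009). For a standard Gaussian vector $G$ and vectors $a,w$ at angle $\vartheta$, it is
$$\kappa(a,w)=\mathbb E\big(\langle a,G\rangle\langle w,G\rangle\big)_+=\frac{\|a\|\|w\|}{\pi}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big).$$
Writing $w_i$ for the rows of $W$ and $e_i$ for the coordinate vectors, set
$$\rho(W)=\frac1N\sum_{i=1}^N\kappa(e_i,w_i).$$
If $W$ has zero diagonal, then $\rho(W)$ is the mean row norm divided by $\pi$.

**Definition 2.** Let $L>0$ and $0<\eta\le1/6$, with $\eta^2N\ge\log N$. A skew-symmetric $N\times N$ matrix is *$(L,\eta)$-spread* if each interval $[kL/\eta,(k+1)L/\eta)$, $k=0,1,\dots$, contains at most $\eta^2N$ of its singular values, counted with multiplicity.

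**Theorem 1.** *Let $\|B\|+\|W\|\le L$, let $K_0$ be $(L,\eta)$-spread, and let $K=OK_0O^T$ with $O$ a Haar-distributed orthogonal matrix. For $\gamma\in\mathbb R$, put $A=B+K-\gamma I$ and*
$$\lambda_\pm=\frac{\operatorname{tr}A}{N}\pm\rho(\pm W),\qquad \varepsilon=CL\,\eta\log^{3/2}(1/\eta).$$
*With probability at least $1-3e^{-\eta^2N}$, the following hold.*

(a) *Every solution of (5) satisfies, for all $t\ge0$,*
$$\tfrac12e^{(\lambda_--\varepsilon)t}\|v(0)\|\le\|v(t)\|\le2e^{(\lambda_++\varepsilon)t}\|v(0)\|.$$

(b) *$|\Lambda(A,W)-\lambda_+|\le\varepsilon$.*

(c) *If also $\sigma_{\min}(K_0)\le L\eta$, there is a constant gate $D$ with positive diagonal such that $A+DW$ has an eigenvalue with real part at least $\lambda_+-\varepsilon$.*

Part (a) limits both exploding and vanishing gradients. Part (c) says that once the rotation has a slow direction, a constant gate is nearly as harmful as any time-varying one. The first two parts follow from a statement about arbitrary switched systems.

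**Proposition 1.** *Let $K$ and $\varepsilon$ be as above, and let $\mathcal M$ be a fixed nonempty compact set of matrices of norm at most $L$. Let $m_+$ and $m_-$ be the means over the unit sphere of*
$$F_+(u)=\max_{M\in\mathcal M}\langle u,Mu\rangle,\qquad F_-(u)=\min_{M\in\mathcal M}\langle u,Mu\rangle.$$
*With probability at least $1-2e^{-\eta^2N}$, every nonzero solution of $\dot v=(K+M(t))v$ with measurable $M(t)\in\mathcal M$ satisfies*
$$(m_--\varepsilon)t-2\eta\le\log\frac{\|v(t)\|}{\|v(0)\|}\le(m_++\varepsilon)t+2\eta.$$
*On the same event, for every $v(0)\ne0$, some $M(\cdot)$ keeps this logarithm at least $(m_+-\varepsilon)t-2\eta$ for all $t\ge0$.*

The usual energy estimate gives the maximum of $F_+$ as a growth rate. Rotation replaces the maximum by the mean. When $\mathcal M$ is a single matrix, the mean is its normalized trace. All proofs are in Appendix A.

## 4 The Stability Boundary for Symmetric-Skew Matrices

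Let $M_A$ and $M_W$ in (2) be independent, with independent centered Gaussian entries of variances $s_A^2/N$ and $s_W^2/N$. Fix $s_A,s_W,\gamma_A>0$, $\gamma_W\ge0$ and $\beta_A,\beta_W\in[\frac12,1]$. Define the rotation speed, the gain and a norm bound by
$$\Omega=\sqrt2\,\beta_As_A,\qquad g=s_W\sqrt{1+(2\beta_W-1)^2},\qquad L=3(1-\beta_A)s_A+5s_W+\gamma_W.$$

**Corollary 1.** *Suppose $\Omega\ge216L$. Put $\varepsilon=CL(L/\Omega)^{1/3}\log^{3/2}(\Omega/L)$ and*
$$\gamma_c=\frac1\pi\Big(g-\gamma_W\arctan\frac g{\gamma_W}\Big),\tag{6}$$
*with $\gamma_c=g/\pi$ when $\gamma_W=0$. With probability tending to one as $N\to\infty$,*
$$|\Lambda(A,W)-(\gamma_c-\gamma_A)|\le\varepsilon,$$
*and the following hold.*

(a) *If $\gamma_A>\gamma_c+\varepsilon$, gradients decay for every input, and the unit is globally exponentially stable for every constant input and every bias.*

(b) *If $\gamma_A<\gamma_c-\varepsilon$, then for every constant input some bias gives an unstable equilibrium, along which gradients grow exponentially.*

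The error vanishes as $s_A\to\infty$ with $(1-\beta_A)s_A$ bounded and the parameters of $W$ fixed. No relation between $\Omega$ and $N$ is needed.

For comparison, take $\beta_W=\frac12$ and $\gamma_W=0$, so that $W$ has independent entries. If $A=-\gamma_AI$, the circular law makes the undriven origin unstable for $\gamma_A<g$. This is the classical edge of chaos (Sompolinsky et al., 1988). At the same damping, a rotating unit tolerates $\pi$ times that gain, and does so for all inputs.

## 5 The Limits of the Linear Term

We now allow any $A$, including non-normal matrices designed with full knowledge of $W$. The least total damping is
$$\Theta(W)=\inf\{-\operatorname{tr}A:\Lambda(A,W)<0\}.$$
Let $\|\cdot\|_*$ be the nuclear norm, and put
$$\nu(W)=\inf\{\|SWS^{-1}\|_*:S\succ0\text{ diagonal}\}.$$
Weyl's inequality gives $\sum_i|\lambda_i(W)|\le\nu(W)\le\|W\|_*$. Both bounds are equalities for normal $W$.

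**Theorem 2.** *For every $N$ and every $W\in\mathbb R^{N\times N}$, the following hold.*

(a) *Every $A$ satisfies*
$$N\Lambda(A,W)\ge\operatorname{tr}A+\tfrac12\operatorname{tr}W+\tfrac16\nu(W).$$

(b) *The infimum of $-\operatorname{tr}A$ over all $A$ for which (4) is feasible equals $\frac12\operatorname{tr}W+\frac12\nu(W)$. Consequently,*
$$\tfrac16\nu(W)\le\Theta(W)-\tfrac12\operatorname{tr}W\le\tfrac12\nu(W).$$

(c) *$\Theta(W)\le\frac1\pi\|W\|_*+\sum_i(W_{ii})_++C\|W\|\sqrt N\log^2N$.*

Part (a) is a quantitative form of the conflict between stability and memory described by Bengio et al. (1994). If $W$ has zero diagonal, then $\det\Phi_D(t)=e^{t\operatorname{tr}A}$ for every gate function. Hence $\Lambda(A,W)\le0$ forces
$$\det\frac{\partial h(t)}{\partial h(0)}\le e^{-t\nu(W)/6}\quad\text{for every input.}$$

Table 1 evaluates these results for Gaussian weights. In both columns, $\|W\|\to2g$ and $\|W\|_*/N\to8g/(3\pi)$. In the first, the circular law gives $\nu(W)/N\ge2g/3-o(1)$. In the second, $W$ is normal. These limits are standard (Bai and Silverstein, 2010).

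**Table 1.** Required damping $-\operatorname{tr}A/N$ for $\gamma_W=0$, as $N\to\infty$.

| | $\beta_W=\frac12$ | $\beta_W=1$ |
|---|---|---|
| Condition (3) | $2g$ | $2g$ |
| LMI (4), best possible $A$ | at least $g/3$ | $4g/(3\pi)\approx0.424g$ |
| True threshold, Gaussian rotation with $\Omega\to\infty$ | $g/\pi\approx0.318g$ | $g/\pi\approx0.318g$ |
| True threshold, best possible $A$ | in $[0.111g,\,0.271g]$ | in $[0.141g,\,0.271g]$ |

The gap to the LMI can be arbitrarily large. For $\beta_W=1$, its optimal damping tends to $\frac12\mathbb E\big(\sqrt{\gamma_W^2+Y^2}-\gamma_W\big)$, where $Y$ is semicircular with variance $g^2$. As $\gamma_W/g\to\infty$, this is asymptotic to $g^2/(4\gamma_W)$. The threshold (6) is asymptotic to $g^3/(3\pi\gamma_W^2)$.

## 6 Conclusion

The skew-symmetric part of the linear term can replace most of the damping that condition (3) asks for. Under a fast generic rotation, the remaining damping is $\rho(W)$, and no linear term escapes the nuclear-norm barrier.

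These results concern fixed weights in continuous time. We have not optimized the constants or run experiments, and a fast rotation would call for small steps or an exponential integrator. We also leave open whether the constant $1/6$ in Theorem 2(a) can be raised to $1/\pi$.

## A Proofs

### A.1 Proof of Lemma 1

For (a), the decay follows from (5). For a constant input and large $t$, the time-$t$ map is therefore a contraction. It commutes with the flow, so its unique fixed point is an equilibrium.

For (b), let $D(t)$ be piecewise constant with positive diagonal, and choose $z(t)$ with $\operatorname{sech}^2z_i=D_{ii}$. Solve $\dot h=Ah+\tanh z$, and choose $x$ with $Ux=z-Wh-b$. This input produces the gates $D(t)$. Such gate functions are dense in $L^1$ on bounded intervals, and $\Phi_D(t)$ is continuous in that topology.

For (c), choose a constant $z$ in the same way. Put $h^*=-A^{-1}\tanh z$ and $b=z-Wh^*-Ux$. ∎

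### A.2 Equidistribution of All Orbits

We use the following concentration inequality (Milman and Schechtman, 1986; Meckes, 2019, Chapter 5). Let $n\ge3$, and let $f$ be $\ell$-Lipschitz on the unit sphere of $\mathbb R^n$, or on $SO(n)$ with the Frobenius distance. Then, under the uniform measure,
$$\mathbb P(|f-\mathbb Ef|>\ell s)\le2e^{-cns^2}.\tag{7}$$
We also use that, for $0<r\le1$, a subset of the unit sphere of $\mathbb R^n$ contains an $r$-net of at most $(3/r)^n$ points.

Put $\tau=\eta/L$ and $\delta=\eta^2$. Let $H_k$ be the span of the singular vectors of $K_0$ with singular values in $[k/\tau,(k+1)/\tau)$, and let $\Pi_k$ be the orthogonal projection onto it. These subspaces are mutually orthogonal and $K_0$-invariant, and each has dimension at most $\delta N$. We call the nonzero ones *bands*. Their number lies between $1/\delta$ and $N$. In particular, $\delta N\ge1$.

**Lemma 2.** *For all $y,a\in\mathbb R^N$,*
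$$\frac1\tau\int_0^\tau\langle y,e^{tK_0}a\rangle^2dt\le21\|y\|^2\max_k\|\Pi_ka\|^2.$$

*Proof.* We use a Fejér majorant, as in large sieve inequalities. By the spectral theorem, $\langle y,e^{tK_0}a\rangle=\sum_\omega c_\omega e^{i\omega t}$. By Cauchy–Schwarz,
$$\sum_{k\le\tau|\omega|<k+1}|c_\omega|\le\alpha_k:=\|\Pi_ky\|\|\Pi_ka\|.$$
The function $\phi(t)=\sin^2(t/2)/(t/2)^2$ is nonnegative and exceeds $0.9$ on $[0,1]$. It satisfies $\int_{\mathbb R}\phi(t)e^{i\omega t}dt=2\pi(1-|\omega|)_+$. The average in question is therefore at most
$$\frac{2\pi}{0.9}\sum_{\tau|\omega-\omega'|<1}|c_\omega||c_{\omega'}|\le7\sum_{|k-l|\le1}\alpha_k\alpha_l\le21\sum_k\alpha_k^2.$$
Finally, $\sum_k\|\Pi_ky\|^2=\|y\|^2$. ∎

**Lemma 3.** *Let $F$ be $\ell$-Lipschitz on the unit sphere, with mean $\bar F$. With probability at least $1-e^{-\delta N}$,*
$$\sup_{\|u\|=1}\Big|\frac1\tau\int_0^\tau F(e^{tK}u)\,dt-\bar F\Big|\le C\ell\,\eta\log^{3/2}(1/\eta).$$

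An orbit carried by few bands concentrates weakly, but such orbits have small nets. An orbit spread over many bands concentrates strongly. The proof balances these effects on dyadic scales.

*Proof.* **Step 1: a telescoping sum.** Write $u=Ov$. Let $J$ be the largest integer with $2^J\delta\le\frac12$. Order the bands by decreasing $\|\Pi_kv\|$. For $0\le j\le J$, let $E_j$ be the sum of the first $2^j-1$ bands, and let $E_{J+1}=\mathbb R^N$. For $j\le J$ we have $\dim E_j\le N/2$, and every band outside $E_j$ satisfies
$$\|\Pi_kv\|^2\le2^{-j}.\tag{8}$$

Let $E$ be a sum of bands, and let $a\in E$ and $r\ge0$ satisfy $\|a\|^2+r^2=1$. Define
$$X_E(a,r;O)=\mathbb E_{t,\theta}\,F\big(O(e^{tK_0}a+r\theta)\big).$$
Here $t$ is uniform on $[0,\tau]$, and $\theta$ is independent and uniform on the unit sphere of $E^\perp$. If $E=\mathbb R^N$, we take $r=0$ and omit $\theta$.

Take $a$ to be the projection of $v$ onto $E_j$. Then $X_{E_j}$ equals $\bar F$ for $j=0$, and equals the orbit average for $j=J+1$. It suffices to bound the $J+1$ increments uniformly in $v$.

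**Step 2: one increment.** Fix $j\le J$ and a pair $E\subset E'$ that can occur as $E_j\subset E_{j+1}$. Call a triple $(a,a',r)$ *admissible* if

- $a\in E$, $a'\in E'\cap E^\perp$ and $r\ge0$, with $r=0$ when $j=J$;
- $\|a\|^2+\|a'\|^2+r^2=1$ and $\max_k\|\Pi_ka'\|^2\le2^{-j}$.

By (8), each increment has the form
$$Y(O)=X_{E'}(a+a',r;O)-X_E(a,r';O),\qquad r'=\sqrt{\|a'\|^2+r^2},$$
for an admissible triple.

Fix such a triple. Let $R$ be Haar-distributed on $SO(E^\perp)$, independent of $O$, and extended by the identity on $E$. The vector $\zeta=e^{tK_0}a'+r\theta$, with $\theta$ uniform on the sphere of $E'^\perp$, lies in $E^\perp$ and has norm $r'$. We have
$$X_{E'}(a+a',r;OR)=\mathbb E_{t,\theta}\,F\big(O(e^{tK_0}a+R\zeta)\big).\tag{9}$$
For fixed $O$, the mean of (9) over $R$ is $X_E(a,r';O)$, which equals $X_E(a,r';OR)$ for every $R$.

The matrix $\mathbb E\zeta\zeta^T$ is block diagonal. Its block on $E'\cap E^\perp$ has norm at most $21\cdot2^{-j}$, by Lemma 2. Its block on $E'^\perp$, if present, has norm at most $2/N\le2\delta\le2^{-j}$. Hence
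$$\mathbb E_{t,\theta}\|(R-R')\zeta\|\le\sqrt{21\cdot2^{-j}}\,\|R-R'\|_F,$$
and (9) is $\ell\sqrt{21\cdot2^{-j}}$-Lipschitz in $R$. Now apply (7), using $\dim E^\perp\ge N/2$. Since $OR$ has the same law as $O$,
$$\mathbb P(|Y(O)|>\ell s)\le2\exp(-c\,2^jNs^2).\tag{10}$$

**Step 3: a union bound.** At level $j$ there are at most $N^{2^{j+1}}\le\exp(2^{j+1}\delta N)$ pairs $(E,E')$. For each pair, the admissible triples lie in the unit sphere of a space of dimension $\dim E'+1\le2^{j+3}\delta N$. For $j=J$, this bound uses the maximality of $J$. For every $O$, the increment $Y$ is $2\ell$-Lipschitz in the triple.

Choose a $\delta$-net of admissible triples for each pair. Together these nets have at most $\exp(C2^j\delta N\log(1/\delta))$ points. Take $s=C'\sqrt{\delta\log(1/\delta)}$ in (10), with $C'$ a large absolute constant. Then, outside an event of probability $\exp(-2^{j+1}\delta N)$, all increments at level $j$ satisfy $|Y|\le\ell(s+2\delta)$.

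These probabilities sum to at most $e^{-\delta N}$. Adding the $J+1\le C\log(1/\delta)$ increments proves the lemma. ∎

### A.3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The functions $F_\pm$ are $2L$-Lipschitz on the sphere. Work on the event that Lemma 3 holds for both. The direction $u=v/\|v\|$ satisfies
$$\frac d{dt}\log\|v\|=\langle u,Mu\rangle,\qquad \dot u=Ku+\big(Mu-\langle u,Mu\rangle u\big).$$
The term in parentheses has norm at most $L$. On an interval $[k\tau,(k+1)\tau]$, Duhamel's formula therefore keeps $u(t)$ within $L\tau=\eta$ of $\tilde u(t)=e^{(t-k\tau)K}u(k\tau)$.

It follows that $\frac d{dt}\log\|v\|$ is within $2L\eta$ of $\langle\tilde u,M\tilde u\rangle$, which lies in $[F_-(\tilde u),F_+(\tilde u)]$. By Lemma 3, the increment of $\log\|v\|$ over the interval lies between $(m_--\varepsilon)\tau$ and $(m_++\varepsilon)\tau$. If $M(t)$ is a measurable maximizer of $\langle\tilde u(t),M\tilde u(t)\rangle$, the increment is at least $(m_+-\varepsilon)\tau$. This choice can be made successively on all intervals.

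On a final incomplete interval, the derivative differs from $m_\pm$ by at most $2L$. This contributes an error of at most $2\eta$. ∎

*Proof of Theorem 1.* The parameter $\gamma$ only shifts exponents, so take $\gamma=0$. Let $\mathcal M=\{B+DW:D\text{ a gate}\}$. Then
$$F_\pm(u)=\langle u,Bu\rangle\pm\sum_i\big(\pm u_i\langle w_i,u\rangle\big)_+.$$
The spherical mean of a function homogeneous of degree two is its Gaussian mean divided by $N$. Thus $m_\pm=\lambda_\pm$. Since $e^{2\eta}<2$, Proposition 1 gives (a) and (b).

For (c), fix a unit vector $u_0\in H_0$ with $\|K_0u_0\|\le L\eta$. Put
$$u=Ou_0,\qquad H=OH_0,\qquad H'=H\cap u^\perp.$$
Let $D_{ii}=1$ if $u_i\langle w_i,u\rangle>0$, and $D_{ii}=0$ otherwise. Set $M=B+DW$ and $f=\langle u,Mu\rangle=F_+(u)$.

Conditionally on $u$, the matrix $M$ is fixed, and $O$ maps each unit vector of $H_0\cap u_0^\perp$ to a uniform point $y$ on the sphere of $u^\perp$. The functions $\langle y,Mu\rangle$, $\langle u,My\rangle$ and $\langle y,My\rangle$ are $2L$-Lipschitz in $y$. Their means are $0$, $0$ and $(\operatorname{tr}M-f)/(N-1)$. The last is within $2L/(N-1)\le L\eta$ of $\operatorname{tr}M/N$.

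Apply (7) to $F_+(u)$, and to these three functions on an $\eta$-net of at most $(3/\eta)^{\delta N}$ points. Let $\xi=CL\eta\sqrt{\log(1/\eta)}$, with $C$ large enough that also $\xi\ge3L\eta$. With probability at least $1-e^{-\delta N}$, we have $f\ge\lambda_+-\xi$ and, for all unit $y\in H'$,
$$|\langle y,Mu\rangle|\le\xi,\qquad|\langle u,My\rangle|\le\xi,\qquad\Big|\langle y,My\rangle-\frac{\operatorname{tr}M}N\Big|\le\xi.\tag{11}$$

If $\operatorname{tr}M/N\ge f-7\xi$, then some eigenvalue of $K+M$ has real part at least $f-7\xi$, because $\operatorname{tr}K=0$.

Otherwise, put $\mu=f-3\xi$, so that $|\mu|\le L$. We show that $Z=\mu I-K-M$ has negative determinant. This gives a real eigenvalue of $K+M$ greater than $\mu$. We use twice that a perturbation smaller than the least singular value cannot change the sign of a determinant.

Split $Z$ into blocks along $H\oplus H^\perp$, two $K$-invariant subspaces. On $H^\perp$, the skew-symmetric matrix $-K$ has singular values at least $L/\eta\ge6L$, and hence positive determinant. The block $Z_{22}$ differs from it by at most $2L$. Therefore $\det Z_{22}>0$ and $\|Z_{22}^{-1}\|\le2\eta/L$. The off-diagonal blocks come from $M$ alone, so
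$$\|Z_{12}Z_{22}^{-1}Z_{21}\|\le2L\eta.$$

Next, split $Z_{11}$ along $\mathbb Ru\oplus H'$. Its first diagonal block is $-3\xi$. By (11), the symmetric part of its second diagonal block is at least $\mu-\operatorname{tr}M/N-\xi>3\xi$. The block-diagonal part of $Z_{11}$ thus has negative determinant and least singular value at least $3\xi$. The off-diagonal part has norm at most $\xi+\|Ku\|\le\xi+L\eta$.

The Schur complement $Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}$ therefore differs from this block-diagonal matrix by at most $\xi+3L\eta\le2\xi$. Its determinant is negative, and so is $\det Z$.

In both cases, $K+M$ has an eigenvalue with real part at least $\lambda_+-8\xi$. Enlarge the constant in $\varepsilon$ so that $\varepsilon>8\xi$. By continuity, we may then replace the zero diagonal entries of $D$ by small positive numbers. ∎

### A.4 Proof of Corollary 1

Put $B=(1-\beta_A)(M_A+M_A^T)$ and $K=\beta_A(M_A-M_A^T)$. The matrices $B$, $K$ and $W$ are independent, and the law of $K$ is invariant under orthogonal conjugation. We may therefore write $K=OK_0O^T$, where $K_0$ is a copy of $K$ and $O$ is an independent Haar matrix, and condition on $(B,K_0,W)$.

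The standard norm limits are $\|B\|\to2\sqrt2(1-\beta_A)s_A$ and $\|M_W\|\to2s_W$. Since $W=M_W+(1-2\beta_W)M_W^T-\gamma_WI$, we have $\|B\|+\|W\|\le L$ with probability tending to one.

By the semicircle law for $iK_0$, the empirical distribution function of the singular values of $K_0/\Omega$ converges uniformly, in probability. The limit has density $\frac1\pi\sqrt{4-s^2}\le\frac2\pi$ on $[0,2]$. Take $\eta=(L/\Omega)^{1/3}$. Every interval of length $L/\eta=\Omega\eta^2$ then contains at most $(2\eta^2/\pi+o(1))N$ singular values of $K_0$. So, with probability tending to one, $K_0$ is $(L,\eta)$-spread and $\sigma_{\min}(K_0)\le L\eta$.

Next, $\operatorname{tr}A/N\to-\gamma_A$ in probability. By Gaussian tail bounds, $W_{ii}\to-\gamma_W$ and $\sum_{j\ne i}W_{ij}^2\to g^2$ in probability, uniformly in $i$. In $\kappa(e_i,w_i)$, this means
$$\|w_i\|\sin\vartheta\to g,\qquad\|w_i\|\cos\vartheta\to-\gamma_W,\qquad\pi-\vartheta\to\arctan(g/\gamma_W).$$
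Hence $\rho(W)\to\gamma_c$.

Finally, $\det A$ is a polynomial in $M_A$ that is nonzero at $M_A=0$, so $A$ is almost surely invertible. Theorem 1 and Lemma 1 now give all the claims. ∎

### A.5 Proof of Theorem 2

For part (a), we average the Lyapunov inequality of a norm $V$ against the density proportional to $e^{-V}$. This reduces $A$ to its trace. The following lemma bounds the contribution of the gates.

**Lemma 4.** *Let $V$ be a norm on $\mathbb R^N$, and let $X$ have density $q\propto e^{-V}$ and covariance $\Sigma$. For every $i$ and every $w\in\mathbb R^N$,*
$$\mathcal I:=\int|\partial_iq(x)|\,|\langle w,x\rangle|\,dx\ge\tfrac13\|\Sigma^{-1/2}e_i\|\,\|\Sigma^{1/2}w\|.$$

*Proof.* Assume $w\ne0$. Let $y=\Sigma^{-1}e_i/\langle e_i,\Sigma^{-1}e_i\rangle$. Then $\langle y,e_i\rangle=1$ and $\mathbb E\langle y,X\rangle^2=\|\Sigma^{-1/2}e_i\|^{-2}$.

For $x'\in e_i^\perp$ and $s>0$, the set $\sigma=\{x\in x'+\mathbb Re_i:q(x)>s\}$ is a bounded segment. Let $l$ be its length, and let $m$ be the average of $|\langle w,\cdot\rangle|$ over its two endpoints. Put $l=m=0$ if the segment is empty.

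On each line, $q$ is Lipschitz and unimodal and vanishes at infinity. Substituting $s=q$ on the two monotone pieces gives
$$\mathcal I=2\iint m\,ds\,dx'.$$
By convexity, the mean of $|\langle w,\cdot\rangle|$ over $\sigma$ is at most $m$. Jensen's inequality and the variance of a uniform distribution then give
$$\int_\sigma|\langle w,x\rangle|^{2/3}\le l\,m^{2/3},\qquad\int_\sigma\langle y,x\rangle^2\ge l^3/12.$$
Integrate over $(x',s)$ and apply Hölder's inequality:
$$\mathbb E|\langle w,X\rangle|^{2/3}\le\Big(\iint m\Big)^{2/3}\Big(\iint l^3\Big)^{1/3}\le\Big(\frac{\mathcal I}2\Big)^{2/3}\big(12\,\mathbb E\langle y,X\rangle^2\big)^{1/3}.$$

By Prékopa's theorem, $Y=\langle w,X\rangle$ has an even log-concave density. For such variables, $(\mathbb E|Y|^p/\Gamma(p+1))^{1/p}$ is nonincreasing in $p>0$ (Barlow et al., 1963). Comparing $p=2/3$ with $p=2$ yields
$$\mathcal I\ge\frac{\Gamma(5/3)^{3/2}}{\sqrt6}\,\|\Sigma^{-1/2}e_i\|\,\|\Sigma^{1/2}w\|.$$
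The constant exceeds $1/3$, because $\Gamma(5/3)>0.9$. ∎

*Proof of Theorem 2(a).* Let $\lambda>\Lambda(A,W)$. As in the converse Lyapunov theorems of Molchanov and Pyatnitskiy (1989), define the norm
$$V(v)=\sup_{t\ge0,\ D(\cdot)}e^{-\lambda t}\|\Phi_D(t)v\|.$$
Every constant gate satisfies $V(e^{t(A+DW)}v)\le e^{\lambda t}V(v)$. At a point where $V$ is differentiable, differentiate at $t=0$ and maximize over $D$. For almost every $v$, this gives
$$\big\langle\nabla V,(A+\tfrac12W)v\big\rangle+\frac12\sum_i|\partial_iV|\,|\langle w_i,v\rangle|\le\lambda V(v)=\lambda\langle\nabla V,v\rangle.$$
Let $X$ be as in Lemma 4. Integration by parts gives $\mathbb E[\nabla V(X)X^T]=I$. Taking expectations and applying the lemma, we obtain
$$\operatorname{tr}A+\frac12\operatorname{tr}W+\frac16\sum_ia_ir_i\le\lambda N,\qquad a_i=\|\Sigma^{-1/2}e_i\|,\quad r_i=\|\Sigma^{1/2}w_i\|.$$
For a positive diagonal matrix $S$,
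$$\|SWS^{-1}\|_*\le\|SW\Sigma^{1/2}\|_F\|\Sigma^{-1/2}S^{-1}\|_F=\Big(\sum_iS_{ii}^2r_i^2\Big)^{1/2}\Big(\sum_i\frac{a_i^2}{S_{ii}^2}\Big)^{1/2}.$$
Take $S_{ii}^2=a_i/r_i$, letting $S_{ii}\to\infty$ if $r_i=0$. This shows that $\nu(W)\le\sum_ia_ir_i$. Now let $\lambda\downarrow\Lambda(A,W)$. ∎

*Proof of Theorem 2(b).* By a Schur complement, (4) is equivalent to
$$PA+A^TP+\tfrac12Z\prec0,\qquad Z=(P+QW)^TQ^{-1}(P+QW).\tag{12}$$
Multiplying by $P^{-1}$ and taking the trace gives $-\operatorname{tr}A>\frac14\operatorname{tr}(P^{-1}Z)$. Moreover,
$$\operatorname{tr}(P^{-1}Z)=2\operatorname{tr}W+\|P^{1/2}Q^{-1/2}\|_F^2+\|Q^{1/2}WP^{-1/2}\|_F^2.\tag{13}$$
The last two terms sum to at least $2\|Q^{1/2}WQ^{-1/2}\|_*\ge2\nu(W)$. This proves the lower bound on the infimum.

Conversely, fix a positive diagonal $S$ and $s>0$. Put $\tilde W=SWS^{-1}$ and
$$Q=S^2,\qquad P=S\big((\tilde W^T\tilde W)^{1/2}+sI\big)S,\qquad A=-\tfrac14P^{-1}Z-sI.$$
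Then (12) holds, and the last two terms of (13) sum to at most $2\|\tilde W\|_*+sN$. Let $s\to0$ and optimize over $S$.

Finally, test (4) on the vector $(v,DWv)$. Since $\langle QDWv,(I-D)Wv\rangle\ge0$, the function $\langle v,Pv\rangle$ decays exponentially along (5), uniformly in the gates. So (4) implies $\Lambda(A,W)<0$. Together with (a), this gives the bounds on $\Theta(W)$. ∎

*Proof of Theorem 2(c).* If $W=0$ or $N$ is bounded, the claim follows from (b) after enlarging $C$. Otherwise we may assume $\eta=\sqrt{\log N/N}\le1/6$. Put
$$L=2\|W\|,\qquad T=\Big((W^TW)^{1/2}+\tfrac{\|W\|}NI\Big)^{1/2}.$$
The matrices in $\mathcal M=\{TDWT^{-1}:D\text{ a gate}\}$ have norm at most $\|T\|\|WT^{-1}\|\le L$. We have $\kappa(a,w)\le\frac1\pi\|a\|\|w\|+\langle a,w\rangle_+$ and $\langle Te_i,T^{-1}w_i\rangle=W_{ii}$. Therefore
$$Nm_+=\sum_i\kappa(Te_i,T^{-1}w_i)\le\frac1\pi\|T\|_F\|WT^{-1}\|_F+\sum_i(W_{ii})_+.$$
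Here $\|T\|_F^2=\|W\|_*+\|W\|$ and $\|WT^{-1}\|_F^2\le\|W\|_*$.

Let $K_0$ consist of planar rotation generators with frequencies $L/\eta,2L/\eta,\dots$, together with a zero block if $N$ is odd. It is $(L,\eta)$-spread. The conclusion of Proposition 1 holds with probability at least $1-2/N>0$, so we may fix a matrix $K$ for which it holds.

Set $A=T^{-1}KT-\gamma I$. The change of variables $v\mapsto Tv$ gives $\Lambda(A,W)\le m_++\varepsilon-\gamma$. Hence $\Theta(W)\le Nm_++N\varepsilon$, and $N\varepsilon\le C\|W\|\sqrt N\log^2N$. ∎
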